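# Larkin's adaptive method with memory converges from almost every $d$-tuple of complex points for every square-free polynomial of degree $d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the global dynamics of the secant method with unlimited memory, known as Larkin's method. It uses one new function value per step and has efficiency index 2. For every complex polynomial of degree $d\ge2$ with simple zeros, we prove that it converges to a zero from an open set of full measure of $m$-tuples of complex starting points, provided $m\ge\max(2,d-1)$. The same holds for its variants with derivatives. The proof rests on the observation that the iteration multiplies a holomorphic volume form by its own order of convergence. If the zeros lie in the unit disc and have arbitrary multiplicities, and $d$ starting points are drawn uniformly from that disc, then with probability at least $1-\delta$ one of the first $O(d^2\log(d/(\varepsilon\delta)))$ iterates is within $\varepsilon$ of a zero. We also deduce that Ostrowski's two-sided Rayleigh quotient iteration, and Newton's method for eigenpairs with a generic linear normalization, converge from almost all complex starting vectors for every diagonalizable matrix with at least two distinct eigenvalues. All results are in exact arithmetic.

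**Keywords.** Nonlinear equations, Adaptive methods with memory, Basin of attraction, General convergence, Rayleigh quotient iteration.

**2020 Mathematics Subject Classification.** 65H04, 65H05, 37F80, 65F15.

## 1. Introduction

A method with memory reuses earlier function values to raise its order at no cost in evaluations. The standard example is Traub's method [22], of order $1+\sqrt2$:

$$
\begin{cases}
\gamma_k=-\dfrac{x_k-x_{k-1}}{f(x_k)-f(x_{k-1})},\\[2mm]
x_{k+1}=x_k-\dfrac{\gamma_kf(x_k)^2}{f(x_k+\gamma_kf(x_k))-f(x_k)}.
\end{cases}\tag{1.1}
$$

An *adaptive* method uses all the earlier steps. Torkashvand [21] constructed one with three evaluations per iteration and order tending to 8, and hence with efficiency index 2. By a theorem of Brent, Winograd and Wolfe [4], no larger index can be guaranteed from function values for general smooth functions. Torkashvand also drew basins of attraction for $z^2-1$, $z^3-1$ and $z^4-1$, and observed that they grow when memory is added. Chun and Neta [6] reached a less favourable verdict on methods with memory. Behind such comparisons lies one question:

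*Can memory remove the regions of failure altogether, in every degree, while keeping the efficiency index 2?*

Most of what is known points the other way. A method is *generally convergent* if it converges to a zero for an open dense set of polynomials and starting values. McMullen [13] proved that no iteration that is rational in one complex variable and in the coefficients is generally convergent in degree $d\ge4$. Adding variables has not helped the familiar methods. The secant method fails on open sets for some polynomials [3, 7]. The Weierstrass method is not generally convergent [18], and neither is the Ehrlich–Aberth method, by a recent result of Grabbel, Srkalovic and Schleicher [8]. The adaptive scheme of [21] interpolates $f$ by polynomials. When $f$ is itself a polynomial, this interpolation becomes exact after finitely many steps, and the scheme turns into a rational map of one variable, to which McMullen's theorem applies.

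The known positive results add something to the iteration. Shub and Smale [19] allow complex conjugation. Sumi [20] randomizes every Newton step. Hubbard, Schleicher and Sutherland [9] run Newton's method from many points, of which some succeed. Jenkins and Traub [10] precede their fast iteration by a sufficiently long stage with a fixed shift.

In this work, we show that nothing has to be added if one interpolates $1/f$ instead of $f$. The resulting adaptive method is

$$
x_n=\frac{\sum_{j<n}\lambda_{n,j}\,x_j}{\sum_{j<n}\lambda_{n,j}},\qquad
\lambda_{n,j}=\frac{1}{f(x_j)\prod_{i<n,\ i\ne j}(x_j-x_i)} .\tag{1.2}
$$

For $n=2$ this is the secant step. The method and its local quadratic convergence are due to Larkin [11, 12]; see also [5, 14]. Three of its steps use three evaluations and have order 8, as in [21]. We prove the following.

- For **every** complex polynomial of degree $d\ge2$ with simple zeros, (1.2) converges to a zero from almost every choice of $m\ge\max(2,d-1)$ complex starting points (Theorem 3.5). No damping, safeguard or restart is used.
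- For every polynomial with zeros in the unit disc, whatever their multiplicities and separation, $d$ random starting points in that disc lead with probability at least $1-\delta$ to an iterate within $\varepsilon$ of a zero in $O(d^2\log(d/(\varepsilon\delta)))$ steps (Theorem 4.1).
- For every diagonalizable complex matrix with at least two distinct eigenvalues, the two-sided Rayleigh quotient iteration converges from almost all complex starting vectors. So does Newton's method for eigenpairs, with a generic linear normalization (Theorem 5.2).

The mechanism is simple. On a polynomial of degree $d$, the whole history can be compressed into one element of an abelian complex group of dimension $d-1$. A step of (1.2) is a map of this group that is generically at most two-to-one and has complex Jacobian exactly 2. Taking a preimage therefore at least halves the volume of any set. On the other hand, the orbits that have not begun to converge after $n$ steps are confined to a set whose volume is polynomial in $n$. We are not aware of an earlier use of this Jacobian identity, or of an almost everywhere convergence theorem for these iterations in general degree.

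Section 2 describes the family of methods, with and without memory. Section 3 proves the main theorem. Section 4 bounds the number of steps and compares the methods. Section 5 treats basins of attraction and the eigenvalue iterations, and Section 6 concludes.

## 2. The Adaptive Family With and Without Memory

Throughout, $f(z)=z^d+a_1z^{d-1}+\dots+a_d$ is a complex polynomial of degree $d\ge2$, with zeros $\alpha_1,\dots,\alpha_d$ listed with multiplicity. We write $\Delta(y_1,\dots,y_k)=\prod_{i<j}(y_j-y_i)$.

**2.1. With-Memory Form.** Fix an integer $s\ge1$. Let $\varphi[x_0,\dots,x_{n-1}]_s$ denote the divided difference of $\varphi$ in which each node is repeated $s$ times. Given starting points $x_0,\dots,x_{m-1}$ that are not zeros of $f$, Larkin's family [12] is

$$
x_n=\frac{(z/f)[x_0,\dots,x_{n-1}]_s}{(1/f)[x_0,\dots,x_{n-1}]_s},\qquad n=m,m+1,\dots\tag{2.1}
$$

We denote this method by $\mathrm{AM}_s$. It stops if $f(x_n)=0$, and it breaks down if the denominator vanishes. If two nodes coincide, the divided differences are taken in the confluent sense.

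Each step uses $f,f',\dots,f^{(s-1)}$ at one new point. The method $\mathrm{AM}_1$ is (1.2). The step of $\mathrm{AM}_2$ from a single node is Newton's step.

**2.2. Without-Memory Form.** Let $A=\mathbb C[z]/(f)$. A function holomorphic near the zeros of $f$ defines an element of $A$ by Hermite interpolation. It is invertible in $A$ exactly when it vanishes at no zero of $f$. For $h\in A$, put

$$
\ell(h)=\sum_{f(\alpha)=0}\operatorname{Res}_{\alpha}\frac hf .
$$

This is the coefficient of $z^{d-1}$ in the representative of $h$ of degree less than $d$.

Let $G=A^\times/\mathbb C^\times$ be the group of invertible elements modulo constants. It is an open subset of the projective space of $A$. We use the same letter for an element of $A^\times$ and for its class in $G$. Define

$$
X(w)=\frac{\ell(zw)}{\ell(w)},\qquad T(w)=w\,\bigl(z-X(w)\bigr)^{-s}.\tag{2.2}
$$

The map $T:G_0\to G$ is holomorphic on the open set

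$$G_0=\{w\in G:\ \ell(w)\neq0,\ f(X(w))\ne0\}.$$

The complement of $G_0$ lies in the sets $\ell(w)=0$ and $\ell((z-\alpha_i)w)=0$. These are hyperplanes, because $\ell(z^{d-1})=\ell((z-\alpha_i)z^{d-2})=1$.

**Lemma 2.1.** *Let $w_n=\prod_{j<n}(z-x_j)^{-s}\in G$. Then, for $n\ge m$ and as long as $\mathrm{AM}_s$ continues,*

$$x_n=X(w_n),\qquad w_{n+1}=T(w_n).$$

*Proof.* Put $\Omega_n=\prod_{j<n}(z-x_j)^s$ and let $\varphi\in\{1,z\}$. The divided difference $(\varphi/f)[x_0,\dots,x_{n-1}]_s$ is the sum of the residues of $\varphi/(f\Omega_n)$ at the nodes. This rational function is $O(z^{-2})$ at infinity, so the sum of all its residues is zero. The divided difference therefore equals $-\ell(\varphi\,\Omega_n^{-1})$. This gives the first identity, and the second follows from it. □

Thus the history can be replaced by $d-1$ self-accelerating parameters. When $\ell(w_n)\ne0$, the class $w_n$ is represented by a unique monic polynomial $H_n=z^{d-1}+h_nz^{d-2}+\cdots$, and (2.1) becomes

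$$
\begin{cases}
x_n=h_n-a_1,\\[1mm]
H_{n+1}=\text{the monic multiple of }D_{x_n}^{\,s}H_n,\qquad
D_xH=\dfrac{H-\frac{H(x)}{f(x)}f}{z-x}.
\end{cases}\tag{2.3}
$$

Indeed, $\ell(zH_n)=\ell(zH_n-f)=h_n-a_1$, and $D_xH=H/(z-x)$ in $A$. The recursion (2.3) is a rational map of $\mathbb C^{d-1}$ that costs $O(sd)$ arithmetic operations per step. The operator $D_x$ is the shift operator of Jenkins and Traub [10], who use it with a different choice of $x$.

Suppose now that the zeros are simple. Let $\sigma$ and $D$ be the least and the greatest distance between two of them, and put $\kappa=8D/\sigma$. The *weights* of $w$ are $p_i=w(\alpha_i)/f'(\alpha_i)$, defined up to a common factor. In terms of the weights, (2.2) reads

$$
x=\frac{\sum_i p_i\alpha_i}{\sum_i p_i},\qquad \tilde p_i=\frac{p_i}{(\alpha_i-x)^s},\tag{2.4}
$$

where $x=X(w)$ and the $\tilde p_i$ are the weights of $T(w)$. Define

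$$
\theta_i(w)=\sum_{j\ne i}\frac{|p_j|}{|p_i|},\qquad U_i=\{w\in G:\theta_i(w)<1/\kappa\},\qquad U=U_1\cup\dots\cup U_d .
$$

The next statement is Larkin's local convergence theorem, in the form that we need.

**Theorem 2.2.** *Suppose that the zeros of $f$ are simple and that $w\in U_i$. Then the iteration does not break down, and, unless it has stopped at $\alpha_i$,*

$$
|X(T^kw)-\alpha_i|\le\frac\sigma2\,2^{-(s+1)^k}\qquad(k\ge0).\tag{2.5}
$$

*Moreover, $\theta_i(T^kw)\to0$ if the iteration does not stop.*

*Proof.* Write $\theta=\theta_i(w)$ and $t=4D\theta/\sigma$. Then $\theta<1/8$ and $t<1/2$. In particular $\sum p_j\neq0$, and

$$|x-\alpha_i|\le \frac{D\theta}{1-\theta}\le2D\theta=\frac{\sigma t}{2}.$$

Hence $|x-\alpha_j|\ge\sigma/2$ for $j\ne i$. If $x\neq\alpha_i$, then (2.4) gives $\theta_i(Tw)\le\theta t^s$. So $Tw\in U_i$, and $t$ is replaced by a number not exceeding $t^{s+1}$. Induction completes the proof. □

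The order $s+1$ is the maximal order in [4] for this information.

## 3. Global Convergence of the Adaptive Methods

We first fix a measure on $G$. The exponential map $A/\mathbb C\to G$ is a homomorphism and a local isomorphism. The Newton coefficients

$$c_k(u)=u[\alpha_1,\dots,\alpha_k],\qquad k=2,\dots,d,$$

are coordinates on $A/\mathbb C$. Let $\mu$ be the Haar measure on $G$ that corresponds locally to Lebesgue measure in these coordinates. It has infinite total mass, and its null sets are the usual ones. The following lemma is the key to the paper. It holds for arbitrary multiplicities.

**Lemma 3.1.** *In the translation-invariant frame given by $c_2,\dots,c_d$, the complex Jacobian of $T$ equals $s+1$ at every point of $G_0$. For every Borel set $E\subset G$,*

$$
\mu(T^{-1}E)\le\frac{\mu(E)}{s+1}.\tag{3.1}
$$

*Proof.* Fix $w\in G_0$, and put $x=X(w)$ and $g=(z-x)^{-1}\in A$. For small $\eta\in A$,

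$$
X(we^\eta)=x+\Lambda(\eta)+O(\|\eta\|^2),\qquad
\Lambda(\eta)=\frac{\ell\bigl((z-x)w\eta\bigr)}{\ell(w)}.
$$

Consequently,

$$
T(we^\eta)=T(w)\exp\bigl(\eta+s\Lambda(\eta)g+O(\|\eta\|^2)\bigr).
$$

By the definition of $x$ we have $\Lambda(1)=0$, so $\Lambda$ is a linear form on $A/\mathbb C$. The differential of $T$ is the identity plus the rank-one map $\eta\mapsto s\Lambda(\eta)g$. Its determinant is

$$
1+s\Lambda(g)=1+s\,\frac{\ell(w)}{\ell(w)}=s+1 .
$$

The real Jacobian is therefore $(s+1)^2$.

Next we count preimages. Suppose that $T(w)=v$ and $x=X(w)$. Then $w=v(z-x)^s$, so $x$ determines $w$. The relation $\ell((z-x)w)=0$ becomes

$$
\ell\bigl(v\,(z-x)^{s+1}\bigr)=0 .
$$

This is a polynomial equation in $x$ in which $x^{s+1}$ has coefficient $\pm\ell(v)$. Hence almost every $v$ has at most $s+1$ preimages. The change of variables formula gives

$$
(s+1)^2\mu(T^{-1}E)=\int_E\#T^{-1}(v)\,d\mu(v)\le(s+1)\,\mu(E).\qquad\square
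$$

In particular, preimages of null sets are null. Since $G\setminus G_0$ is null, the set $G_\infty$ of points whose whole orbit lies in $G_0$ has full measure.

For simple zeros, define the *spread* of $w$ by

$$S(w)=\frac{\max_i|p_i|}{\min_i|p_i|}.$$

An iterate that happens to fall very near a zero can change one weight enormously. The next lemma shows that the spread still grows only by a bounded factor, unless the orbit enters $U$.

**Lemma 3.2.** *Suppose that the zeros of $f$ are simple, that $w\in G_0$ and that $Tw\notin U$. Then*

$$S(Tw)\le d\,\kappa^{s+1}S(w).$$

*Proof.* Let $\alpha_k$ be a zero nearest to $x=X(w)$. For $i\ne k$ we have $|\alpha_i-x|\ge\sigma/2$. Thus, for every $j$,

$$|\alpha_j-x|\le|\alpha_i-x|+D\le\kappa|\alpha_i-x| .$$

By (2.4),

$$|\tilde p_i|\le\kappa^sS(w)\min_j|\tilde p_j|\qquad(i\ne k).$$

Since $Tw\notin U_k$, we also have $|\tilde p_k|\le\kappa\sum_{i\ne k}|\tilde p_i|$. These two inequalities prove the lemma. □

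**Theorem 3.3.** *Suppose that the zeros of $f$ are simple, and put $\beta=\log(d\kappa^{s+1})$. Let $N(R,n)$ be the set of $w\in G_\infty$ such that $\log S(w)\le R$ and $T^kw\notin U$ for $0\le k\le n$. Then*

$$
\mu\bigl(N(R,n)\bigr)\le\frac{\bigl(4\pi(R+n\beta)\bigr)^{d-1}}{|\Delta(\alpha_1,\dots,\alpha_d)|^2\,(s+1)^n}.\tag{3.2}
$$

*Consequently, almost every orbit of $T$ enters $U$.*

*Proof.* For $u\in A/\mathbb C$, put $v_i=u(\alpha_i)-u(\alpha_1)$, $i=2,\dots,d$. By Newton's interpolation formula, the map from $(c_k)$ to $(v_i)$ is triangular with determinant $\Delta(\alpha_1,\dots,\alpha_d)$.

Let $K_R=\{w:\log S(w)\le R\}$. For $e^u\in K_R$, each $\operatorname{Re}v_i$ lies in a fixed interval of length $2R$, while $\operatorname{Im}v_i$ matters only modulo $2\pi$. Hence

$$\mu(K_R)\le|\Delta(\alpha_1,\dots,\alpha_d)|^{-2}(4\pi R)^{d-1}.$$

Lemma 3.2 gives $N(R,n)\subset T^{-n}K_{R+n\beta}$, and (3.2) follows from (3.1). For fixed $R$, the right side of (3.2) tends to zero as $n\to\infty$. Taking the union over integers $R$ proves the last assertion. □

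It remains to pass from the parameters to the starting points. The following lemma also holds for arbitrary multiplicities.

**Lemma 3.4.** *Let $m\ge d-1$. Fix the starting points $x_j$ with $d-1\le j<m$, if there are any, outside the zeros of $f$. Put $\Psi(x_0,\dots,x_{d-2})=w_m$. For every Borel set $E\subset G$,*

$$
\int_{\Psi^{-1}(E)}\frac{|\Delta(x_0,\dots,x_{d-2})|^2}{\prod_{j=0}^{d-2}|f(x_j)|^2}\,dx\le(d-1)!\,\mu(E),\tag{3.3}
$$

*where $dx$ is Lebesgue measure on $\mathbb C^{d-1}$. In particular, $\Psi^{-1}(E)$ is null if $E$ is null.*

*Proof.* The logarithmic derivative of $\Psi$ with respect to $x_j$ is $s/(z-x_j)$, and

$$
c_k\Bigl(\frac1{z-x}\Bigr)=-\frac1{\prod_{i\le k}(x-\alpha_i)}=-\frac{\prod_{i>k}(x-\alpha_i)}{f(x)} .
$$

For $k=2,\dots,d$, the last numerators are monic polynomials of degrees $d-2,\dots,0$. So the complex Jacobian of $\Psi$ is

$$\pm s^{d-1}\,\frac{\Delta(x_0,\dots,x_{d-2})}{\prod_j f(x_j)}.$$

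If $f$ has $\nu$ distinct zeros, then $G\cong(\mathbb C^\times)^{\nu-1}\times\mathbb C^{d-\nu}$. An element of $G$ therefore has at most $s^{d-1}$ roots of order $s$. Each class in $G$ contains at most one monic polynomial of degree $d-1$, and the zeros of that polynomial can be ordered in at most $(d-1)!$ ways. Thus every fibre of $\Psi$ has at most $s^{d-1}(d-1)!$ points. The change of variables formula gives (3.3). □

We can now prove the main theorem.

**Theorem 3.5.** *Let $f$ be any complex polynomial of degree $d\ge2$ with simple zeros. Let $s\ge1$ and $m\ge\max(2,d-1)$. There is an open dense set of full Lebesgue measure in $\mathbb C^m$ such that $\mathrm{AM}_s$, started from any $(x_0,\dots,x_{m-1})$ in this set, either stops at a zero of $f$ or converges to one with $R$-order at least $s+1$.*

*For almost every start the iterates are pairwise distinct. In particular, $\mathrm{AM}_1$ then uses function values only.*

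*Proof.* Consider the starts for which some $w_n$, $n\ge m$, is defined and lies in $U$. They form an open set, because $U$ and $G_0$ are open and $T$ is continuous on $G_0$. By Theorem 3.3, Lemma 3.4 and Fubini's theorem, this set has full measure, and so it is dense. Lemma 2.1 and Theorem 2.2 give the convergence and its order.

We turn to distinctness. For $k\ge1$, the rational functions $X\circ T^k$ and $X$ are not identical. Otherwise almost every orbit would produce a periodic sequence that contains no zero of $f$ and yet converges to one. So these functions agree only on a null set. By Lemmas 3.1 and 3.4, for almost every start we have $x_n\neq x_j$ whenever $m\le j<n$.

Finally, let $j<m\le n$. The iterate $x_n$ is a symmetric rational function of the $m\ge2$ starting points, so it is not identically equal to $x_j$. Hence $x_n\ne x_j$ almost everywhere. □

The starting points need not be near a zero, and they may be chosen in an arbitrarily small disc. One may also prescribe two starting points and put the freedom into initial parameters, as is usual for self-accelerating methods.

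**Corollary 3.6.** *Let $f$ have simple zeros, and fix $x_0,x_1$ that are not zeros of $f$. For almost every complex polynomial $q$ of degree less than $d$, the method $\mathrm{AM}_s$ applied to $f/q$ from $x_0,x_1$ converges to a zero of $f$ with $R$-order at least $s+1$.*

*Proof.* For $n\ge2$ the function $zq/(f\Omega_n)$ is $O(z^{-2})$. So Lemma 2.1 holds with $qw_n$ in place of $w_n$. The map $q\mapsto qw_2$ is a linear automorphism of $A$. Theorems 3.3 and 2.2 now apply. □

## 4. Number of Steps and Comparisons

The volume estimate is quantitative, and part of it survives when zeros collide.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $f$ have degree $d\ge2$ and all its zeros in the closed unit disc. Start $\mathrm{AM}_s$ from $d$ independent points, uniformly distributed in the unit disc. Let $0<\varepsilon,\delta\le1/2$.*

*(a) Whatever the multiplicities of the zeros, with probability at least $1-\delta$ some iterate $x_j$ with*

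$$j\le Cd^2\log\frac d{\varepsilon\delta}$$

*lies within $\varepsilon$ of a zero.*

*(b) If the zeros are simple, with least distance $\sigma$, then with probability at least $1-\delta$ there is a zero $\alpha$ such that $|x_j-\alpha|\le\varepsilon$ for all*

$$j\ge Cd^2\log\frac d{\sigma\delta}+\log_{s+1}\log_2\frac1\varepsilon .$$

*Proof.* Almost surely $w_d\in G_\infty$, so the iteration continues for ever. Put $\tau=\sqrt\delta/(2d)$. Let $B$ be the event that two starting points, or a starting point and a zero, are at distance less than $\tau$. There are at most $2d^2$ such pairs, so $\mathbb P(B)\le2d^2\tau^2=\delta/2$.

Outside $B$, the integrand of (3.3) is at least $(\tau/4)^{d^2}$, since $|f|\le2^d$ in the unit disc. Also $(d-1)!\le2^{d^2}$. Conditioning on $x_{d-1}$, we obtain

$$
\mathbb P\bigl(\{w_d\in E\}\setminus B\bigr)\le(8/\tau)^{d^2}\mu(E)\tag{4.1}
$$

for every Borel set $E\subset G$.

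*Part (a).* Put $\rho=\varepsilon/(4d)$, and let $V$ be the union of the closed discs of radius $\rho$ about the zeros. Every component of $V$ lies within $\varepsilon/2$ of any zero that it contains.

Let $x$ be at distance at least $\varepsilon$ from all the zeros. On a component containing $\alpha_i$, write

$$
\frac{z-x}{\alpha_1-x}=\frac{z-x}{\alpha_i-x}\cdot\frac{\alpha_i-x}{\alpha_1-x}.
$$

The first factor is within $1/2$ of 1, so its principal logarithm has modulus less than 1. The second factor is a constant whose modulus lies between $(1+2/\varepsilon)^{-1}$ and $1+2/\varepsilon$. Hence $(z-x)/(\alpha_1-x)$ has a holomorphic logarithm $u_x$ near $V$ with

$$|u_x|\le1+\pi+2/\varepsilon\le5/\varepsilon\quad\text{on }V.$$

The boundary of $V$ has length at most $2\pi d\rho$, and its distance from each zero is at least $\rho$. Therefore

$$
|c_k(u_x)|=\left|\frac1{2\pi i}\int_{\partial V}\frac{u_x(z)\,dz}{\prod_{j\le k}(z-\alpha_j)}\right|\le\frac{5d\rho}{\varepsilon}\,\rho^{-k}\le2\rho^{-d}.
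$$

Suppose that $x_0,\dots,x_{n-1}$ are all at distance at least $\varepsilon$ from the zeros. Then $w_n=\exp(-s\sum_{j<n}u_{x_j})$ in $G$, so $w_n$ lies in

$$
E_n=\exp\{u:\ |c_k(u)|\le2sn\rho^{-d}\ \text{ for }2\le k\le d\}.
$$

This set satisfies $\mu(E_n)\le(4sn)^{2d}\rho^{-2d^2}$, and $w_d\in T^{-(n-d)}E_n$. By (3.1) and (4.1), for $n\ge3d$ the probability that this happens outside $B$ is at most

$$
\Bigl(\frac8{\tau\rho^2}\Bigr)^{d^2}\frac{(4sn)^{2d}}{(s+1)^{n-d}}
\le\Bigl(\frac8{\tau\rho^2}\Bigr)^{d^2}(4n)^{2d}\,2^{3d-n}.
$$

This is at most $\delta/2$ when $n=\lceil Cd^2\log(d/(\varepsilon\delta))\rceil$ and $C$ is large enough.

*Part (b).* Put $L=\log(d/(\sigma\delta))$. Since $\sigma\le2$, we have $L\ge\log2$. Also $\kappa\le16/\sigma$ and $\sigma^{d-1}\le|f'(\alpha_i)|\le2^{d-1}$. Outside $B$, it follows that

$$\log S(w_d)\le R:=d\log(2/\sigma)+sd\log(2/\tau).$$

For an absolute constant $C_1$, we therefore have $4\pi(R+n\beta)\le C_1sL(d+n)$. Moreover, $|\Delta(\alpha_1,\dots,\alpha_d)|^{-2}\le e^{d^2L}$.

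By (3.2) and (4.1), the probability that $B$ does not occur and that none of $w_d,\dots,w_{d+n}$ lies in $U$ is at most

$$
(8e^L/\tau)^{d^2}\,\bigl(C_1sL(d+n)\bigr)^{d}\,(s+1)^{-n}.
$$

This is at most $\delta/2$ for $n=\lceil C_2d^2L\rceil$, where $C_2$ is an absolute constant. Once the orbit is in $U$, (2.5) gives the assertion. □

With the recursion (2.3) and $s=1$, part (a) corresponds to $O(d^3\log(d/(\varepsilon\delta)))$ arithmetic operations. Faster polynomial solvers are known. The point here is that the bound holds for an unmodified rational iteration, uniformly over all polynomials with zeros in the disc.

Table 1 compares the global behaviour of the methods discussed above.

**Table 1.** Global behaviour on complex polynomials of degree $d$.

| Method | Order | Global behaviour |
|---|---|---|
| Rational iterations in one variable | any | not generally convergent for $d\ge4$ [13] |
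| Secant | $1.618$ | fails on open sets for some polynomials [3, 7] |
| Weierstrass | $2$ | not generally convergent [18] |
| Ehrlich–Aberth | $3$ | not generally convergent [8] |
| $\mathrm{AM}_1$ (one value per step) | $2$ | converges almost everywhere for simple zeros and $m\ge\max(2,d-1)$ |
| $\mathrm{AM}_s$ ($s$ values per step) | $s+1$ | converges almost everywhere under the same conditions |

## 5. Dynamical Analysis

**5.1. Basins of Attraction.** For $f(z)=z^2-1$, with $\alpha_1=1$ and $r=p_2/p_1$, formula (2.4) becomes

$$x=\frac{1-r}{1+r},\qquad r\mapsto(-1)^sr^{s+1}.$$

This is Cayley's picture of two basins separated by a circle. The following theorem shows which of its features persist in every degree.

**Theorem 5.1.** *Let $d\ge2$ and $s\ge1$.*

*(a) For any $f$, the product of the multipliers of a periodic orbit of $T$ in $G_0$ of period $k$ is $(s+1)^k$. No such orbit is attracting.*

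*(b) If $f$ has simple zeros, then for all monic starting polynomials $H$ in an open set of full measure in $\mathbb C^{d-1}$, the recursion (2.3) either stops at a zero or satisfies $x_n\to\alpha$ and $H_n\to f/(z-\alpha)$ for some zero $\alpha$. In particular, (2.3) is generally convergent in every degree.*

*(c) If $f$ has simple zeros and $m\ge\max(2,d-1)$, then for almost every choice of $x_1,\dots,x_{m-1}$, the basins of the zeros under $\mathrm{AM}_s$ cover the $x_0$-plane up to a set of area zero.*

*Proof.* Part (a) follows from Lemma 3.1 and the chain rule.

For (b), the monic polynomials of degree $d-1$ coprime to $f$ form the chart $\ell(w)\ne0$ of $G$. Apply Theorems 3.3 and 2.2. If $\theta_i\to0$, then $H_n(\alpha_j)/H_n(\alpha_i)\to0$ for $j\neq i$, which gives $H_n\to f/(z-\alpha_i)$. The condition that the orbit enters $U$ is open jointly in $H$ and the square-free polynomial $f$. So it defines an open dense set of pairs $(f,H)$.

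Part (c) follows from Theorem 3.5 and Fubini's theorem. □

Part (c) concerns the pictures customarily drawn for methods with memory, in which one starting point varies and the other initial data are fixed. For almost all such data, the region of failure has area zero.

**5.2. Two Eigenvalue Iterations.** The map (2.4) also governs two classical methods for a complex square matrix $M$. The first is Newton's method for the system $Mv=\xi v$, $c^{\mathsf T}v=1$, with a fixed vector $c$ (see [17]):

$$
(M-\xi_kI)v_{k+1}=(\xi_{k+1}-\xi_k)v_k,\qquad c^{\mathsf T}v_{k+1}=1 .\tag{5.1}
$$

The second is Ostrowski's two-sided Rayleigh quotient iteration [15, 16], written here without normalization:

$$
\begin{cases}
\xi_k=\dfrac{y_k^{\mathsf T}Mv_k}{y_k^{\mathsf T}v_k},\\[2mm]
v_{k+1}=(M-\xi_kI)^{-1}v_k,\qquad y_{k+1}=(M^{\mathsf T}-\xi_kI)^{-1}y_k .
\end{cases}\tag{5.2}
$$

Their local orders at a simple eigenvalue are classical. For the usual one-sided Rayleigh quotient iteration, Batterson and Smillie proved almost everywhere convergence for real symmetric matrices [1]. They also proved that it fails on an open set of real nonsymmetric matrices and starting vectors [2]. The next theorem needs neither symmetry nor normality.

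**Theorem 5.2.** *Let $M$ be a diagonalizable complex matrix with distinct eigenvalues $\alpha_1,\dots,\alpha_d$, where $d\ge2$, and spectral projections $P_1,\dots,P_d$.*

*(a) Suppose that $c^{\mathsf T}P_i\ne0$ for all $i$, and that $\xi_0$ is not an eigenvalue. For almost every complex $v_0$ with $c^{\mathsf T}v_0=1$, the iteration (5.1) is well defined and converges to an eigenpair. The $R$-order of $\xi_k$ is at least 2.*

*(b) For almost every pair of complex vectors $(y_0,v_0)$, the iteration (5.2) is well defined and $\xi_k$ converges to an eigenvalue with $R$-order at least 3. The lines spanned by $v_k$ and $y_k$ converge to right and left eigenlines for that eigenvalue.*

*Proof.* Let $f=\prod_i(z-\alpha_i)$, and identify the points of $G$ with their weights.

(a) If $\xi_k$ is not an eigenvalue, then (5.1) has a unique solution exactly when $c^{\mathsf T}(M-\xi_kI)^{-1}v_k\neq0$. In that case $v_{k+1}$ is a nonzero multiple of $(M-\xi_kI)^{-1}v_k$. Multiplying (5.1) by $c^{\mathsf T}$ gives $\xi_{k+1}=c^{\mathsf T}Mv_{k+1}$.

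So, for $k\ge1$, the weights $p_i^{(k)}=c^{\mathsf T}P_iv_k$ and the shifts $\xi_k$ follow (2.4) with $s=1$. The solvability condition holds along every orbit in $G_\infty$. Up to a common factor, the first weights are

$$p_i^{(1)}=\frac{c^{\mathsf T}P_iv_0}{\alpha_i-\xi_0}.$$

They are given by a surjective linear function of $v_0$, so null sets pull back to null sets. By Theorems 3.3 and 2.2, for almost every $v_0$ there is an $i$ such that $\xi_k\to\alpha_i$ with the stated order and $\theta_i\to0$. Since $\sum_jp_j^{(k)}=1$,

$$
v_k=\sum_jp^{(k)}_j\frac{P_jv_0}{c^{\mathsf T}P_jv_0}\longrightarrow\frac{P_iv_0}{c^{\mathsf T}P_iv_0}.
$$

(b) The weights $p_i^{(k)}=y_k^{\mathsf T}P_iv_k$ and the shifts $\xi_k$ follow (2.4) with $s=2$. The polynomial map $(y_0,v_0)\mapsto(p_i^{(0)})_i$ is onto $\mathbb C^d$. It is therefore a submersion outside a proper algebraic subset, and null sets pull back to null sets.

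Theorems 3.3 and 2.2 again give $\xi_k\to\alpha_i$ for some $i$, with the stated order, and $\theta_i\to0$. The latter means that

$$\prod_{n<k}\frac{\alpha_i-\xi_n}{\alpha_j-\xi_n}\to0\qquad(j\ne i).$$

Since $P_jv_k=P_jv_0/\prod_{n<k}(\alpha_j-\xi_n)$, the line of $v_k$ tends to the line of $P_iv_0$. The same argument applies to $y_k$. □

## 6. Concluding Remarks

The efficiency index and the basins of attraction of a method are usually studied separately, the first by Taylor expansion and the second by experiment. For the adaptive family (2.1), one number governs both. The order $s+1$ is also the Jacobian of the iteration, and this is what forces almost every orbit into a basin. In particular, a derivative-free method with efficiency index 2 converges almost everywhere for every complex polynomial with simple zeros, from $\max(2,d-1)$ or more complex starting points.

Several cases are not settled here.

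- For $d\ge4$, starts with fewer than $d-1$ points fill only a null set of $G$. We do not know whether almost every pair $(x_0,x_1)$ succeeds without the auxiliary polynomial of Corollary 3.6.
- For multiple zeros we prove that the iterates come arbitrarily close to a zero, but not that the whole sequence converges.
- The proof uses complex starting values and the finite dimension of $A$. It does not cover real starting values, transcendental functions or rounding errors.
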